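# A Short Proof of Dynamic Belief Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-neutral expert learns privately, at finitely many fixed dates, about an outcome in a compact metrizable space. Chambers and Lambert proved that he has a strict incentive to report his belief tree at every date if a finite menu of menus is drawn in secret, from any full-support distribution, and exercised on his behalf. This paper gives a short proof of their theorem. The key step is one derivative: the marginal value of a cash option in a menu is a joint distribution function. This step replaces the algebra of menus and the Stone–Weierstrass argument of the original proof. The paper also gives a short proof of their companion theorem, that these protocols uniformly approximate every strategyproof payoff rule that is jointly continuous.

**Keywords:** Belief elicitation; Scoring rule; Menus; Dynamic information.

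## 1 Introduction

An expert holds a belief about an outcome. He also holds a belief about what he will believe tomorrow, when he will in turn have a belief about the day after. Only the outcome is ever made public. Can he be paid so that he strictly prefers to disclose each of these beliefs?

Chambers and Lambert (2017, 2021) show that he can, when he is risk neutral, the dates are fixed and finite in number, and the outcome space is compact and metrizable. The elicitor secretly draws a finite menu of menus of … of securities. At each date she selects the item that is best according to the expert's report. Their main theorem says that any full-support draw makes truthfulness strictly optimal.

The difficulty is to show that two different beliefs assign different values to some menu. The original proof introduces recursive Minkowski sums of menus and shows that differences of value functions are closed under linear operations and maxima. It then applies a Stone–Weierstrass theorem to approximate every continuous function by such differences.

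The proof given here needs no approximation of this kind. Offer the expert a choice, to be made tomorrow, between a sum of cash and several submenus that carry fees. The derivative of this offer's value with respect to the cash is the probability that no submenu is worth more than its fee. As the fees vary, this probability traces out the joint distribution function of tomorrow's submenu values. By induction, those values identify tomorrow's belief. Their distribution therefore identifies today's belief.

The supporting steps become shorter too. A Lipschitz bound replaces Berge's theorem and the duality argument for continuity. Listing the items of a finite menu replaces the measurable selection and Castaing representation theorems. The result is a self-contained proof of the main theorem, Theorem 1, with its original hypotheses. I also prove the companion approximation theorem for continuous payoff rules, Theorem 2, using a single tolerance for all dates.

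Section 2 works through an example. Section 3 gives the model and the statements, and Section 4 concludes. All proofs are in the Appendix.

### Related Literature

The model, the protocols and both theorems are due to Chambers and Lambert, who build on the random choice of a decision problem in Allais (1953) and Becker, DeGroot and Marschak (1964). I keep their overall plans: separate two beliefs and then invoke full support for Theorem 1, and discretize and then mix for Theorem 2. Numbering and comparisons refer to their April 2017 text. I have not made a line-by-line comparison with the journal version.

The derivative identity is not new. For one variable it underlies Breeden and Litzenberger (1978), and it appears in integrated form in the binary-outcome example of Chambers and Lambert. In discrete choice it is an instance of the Williams–Daly–Zachary theorem (McFadden, 1981). Falk and Stupfler (2017, Lemma 1.1 and Proposition 2.15) use a multiplicative version to recover a multivariate distribution from expected maxima. The contribution here is to apply the identity to values of submenus, so that it supplies the whole induction step at every horizon. The version needed is proved below.

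Takeoka (2007) and Dillenberger, Lleras, Sadowski and Takeoka (2014) identify subjective information from preferences over menus. Lu (2016) passes between menu values and choice probabilities. Describing iterated probabilities by finite conjunctions of threshold events is familiar from Heifetz and Samet (1998) and from Desharnais, Edalat and Panangaden (2002).

## 2 A Simple Example

Let the outcome be 1, 2 or 3. Tomorrow the expert will hold a posterior $y=(y_1,y_2,y_3)$, and today he holds a distribution $P$ over posteriors.

Give him the right to choose tomorrow among three items: a unit bet on outcome 1 at fee $a_1$, a unit bet on outcome 2 at fee $a_2$, and cash $s$. Today this menu is worth

$$
W(s)=\int \max\{s,\;y_1-a_1,\;y_2-a_2\}\,dP(y).
$$

At $s=0$, a little more cash helps him, to first order, exactly when neither bet is worth more than its fee. The right derivative is thus

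$$
W'(0+)=P(y_1\le a_1,\ y_2\le a_2).
$$

So the values of these menus determine $P$.

For instance, suppose one expert expects $(0,0,1)$ or $(\frac12,\frac12,0)$, with equal odds. Another expects $(\frac12,0,\frac12)$ or $(0,\frac12,\frac12)$, also with equal odds. They agree on the prior, on the law of $y_1$ and on the law of $y_2$. With zero fees and $0\le s\le\frac12$, the first values the menu at $\frac14+\frac s2$ and the second at $\frac12$. The slopes, $\frac12$ and $0$, are their probabilities that $y_1=y_2=0$.

Nothing in this calculation requires the items to be bets. They can be submenus, with their values tomorrow in place of $y_1$ and $y_2$.

## 3 Main Results

### 3.1 Model

The outcome lies in a compact metrizable space $\mathcal X$ and is revealed at the last of the dates $t_1<\dots<t_N$. Put $n=N-1$. It is convenient to count backward, so *stage* $k\in\{n,\dots,1\}$ means date $t_{N-k}$.

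Let $\Delta^0=\mathcal X$, and let $\Delta^k$ be the space of Borel probability measures on $\Delta^{k-1}$ with the weak-* topology. Each $\Delta^k$ is compact and metrizable, and $d$ denotes a compatible metric. At stage $k$ the expert privately observes a *belief tree* $p\in\Delta^k$. His next belief tree, or the outcome if $k=1$, is drawn from $p$.

At stage $k$ he makes a report $r_k\in\Delta^k$. He is paid according to a Borel *payoff rule* $\Pi(r_n,\dots,r_1,x)\in[0,1]$ and maximizes his expected payoff. A strategy specifies each report as a Borel function of his observations so far.

**Definition 1.** *A protocol is* strategyproof *if the following holds at every stage, after any past reports, and for every current belief $p$. Reporting truthfully from now on is optimal, and every strategy whose current report differs from $p$ is strictly worse.*

Strictness is thus required even after earlier lies, as in Chambers and Lambert (2017, Section 2 and Proposition 1).

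### 3.2 Secret Randomization Protocols

Let $\mathcal M_0$ be the set of *securities*, that is, continuous maps $S:\mathcal X\to[0,1]$, with the supremum metric. For $k\ge1$, let $\mathcal M_k$ be the set of nonempty finite subsets of $\mathcal M_{k-1}$, with the Hausdorff metric. Its members are *menus of order $k$*, and their elements are *items*. These metrics are also written $d$. The space $\mathcal M_0$ is separable, and so is each $\mathcal M_k$, because the finite subsets of a countable dense set are dense.

Values are defined recursively. Set $\pi(S,x)=S(x)$. For $p\in\Delta^k$, $m\in\mathcal M_{k-1}$ and $M\in\mathcal M_k$, set

$$
u(m,p)=\int\pi(m,y)\,dp(y),\qquad \pi(M,p)=\max_{m\in M}u(m,p).
$$

An item attaining this maximum is *best for $p$*.

A *Secret Randomization Protocol* is given by a Borel probability measure $\xi$ on $\mathcal M_n$. The elicitor draws $M_n$ from $\xi$. At stage $k$ she holds $M_k$, hears $r_k$, and draws $M_{k-1}$ uniformly from the items of $M_k$ that are best for $r_k$. The expert finally receives $M_0(x)$. The elicitor's randomization is hidden from him and is independent of his information and of the outcome. The payoff rule is the expectation of $M_0(x)$ over her draws.

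A distribution has *full support* if it gives positive probability to every nonempty open set.

### 3.3 Existence

**Theorem 1** (Chambers and Lambert). *In the model of Section 3.1, every Secret Randomization Protocol whose distribution $\xi$ has full support is strategyproof.*

Such distributions exist: put mass $2^{-i}$ on the $i$-th term of a dense sequence in $\mathcal M_n$.

The proof is in Appendix A.2. The derivative of Section 2 shows that any two beliefs disagree about the value of some item. They then choose differently between that item and a suitable sum of cash, and the disagreement persists on an open set of menus. Whatever the expert has said before, the menu now held lies in that set with positive probability.

### 3.4 Uniqueness

**Theorem 2** (Chambers and Lambert). *In the model of Section 3.1, let $\Pi$ be a jointly continuous, strategyproof payoff rule, and let $\varepsilon>0$. Some strategyproof Secret Randomization Protocol has a payoff rule $\Pi'$ with $|\Pi'-\Pi|<\varepsilon$ for all reports and outcomes.*

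The proof is in Appendix A.3. Restricting reports to a fine grid costs the expert little. By compactness, a report that costs little must be close to the truth.

### 3.5 Discussion

**Ties.** The proof of Theorem 1 uses only that the selected item is best for the report. Any Borel tie-breaking rule, random or not, would serve equally well.

**Background facts.** Besides basic integration and the compactness and separability noted above, the proof uses three textbook facts:

- A Borel probability measure on a compact metric space is determined by its integrals of continuous functions.
- A continuous injection from a compact space to a metric space is a homeomorphism onto its image.
- A Borel probability measure on $[0,1]^{\mathbb N}$ is determined by its finite-dimensional distribution functions.

**Scope.** The continuous-time extension in Section 4 of Chambers and Lambert (2017) is not treated here.

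## 4 Conclusion

A menu's value is an expected maximum, and expected maxima determine joint distributions. Used once per date, this observation shows that finite menus identify belief trees. A secret draw with full support then turns identification into strict incentives.

## References

Allais, M. (1953): "Le Comportement de l'Homme Rationnel devant le Risque: Critique des Postulats et Axiomes de l'École Américaine," *Econometrica*, 21, 503–546.

Becker, G.M., M.H. DeGroot and J. Marschak (1964): "Measuring Utility by a Single-Response Sequential Method," *Behavioral Science*, 9, 226–232.

Breeden, D.T. and R.H. Litzenberger (1978): "Prices of State-Contingent Claims Implicit in Option Prices," *Journal of Business*, 51, 621–651.

Chambers, C.P. and N.S. Lambert (2017): "Dynamic Belief Elicitation," Working paper, April 24.

—— (2021): "Dynamic Belief Elicitation," *Econometrica*, 89, 375–414.

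Desharnais, J., A. Edalat and P. Panangaden (2002): "Bisimulation for Labelled Markov Processes," *Information and Computation*, 179, 163–193.

Dillenberger, D., J.S. Lleras, P. Sadowski and N. Takeoka (2014): "A Theory of Subjective Learning," *Journal of Economic Theory*, 153, 287–312.

Falk, M. and G. Stupfler (2017): "An Offspring of Multivariate Extreme Value Theory: The Max-Characteristic Function," *Journal of Multivariate Analysis*, 154, 85–95. Numbering follows arXiv:1603.02575.

Heifetz, A. and D. Samet (1998): "Topology-Free Typology of Beliefs," *Journal of Economic Theory*, 82, 324–341.

Lu, J. (2016): "Random Choice and Private Information," *Econometrica*, 84, 1983–2027.

McFadden, D. (1981): "Econometric Models of Probabilistic Choice," in C.F. Manski and D. McFadden (eds.), *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Takeoka, N. (2007): "Subjective Probability over a Subjective Decision Tree," *Journal of Economic Theory*, 136, 536–571.

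## A Proofs of Section 3

### A.1 Some Auxiliary Lemmas

The two lemmas here ensure that the values and the protocol are well defined.

**Lemma 1.** *At every order, $\pi$ and $u$ are continuous in their second argument and 1-Lipschitz in their first. In particular, they are jointly continuous.*

**Proof.** Both properties hold for $\pi(S,x)=S(x)$. They pass from $\pi$ to $u$ by integration and the definition of the weak-* topology. They pass from $u$ to the next $\pi$ because a finite maximum of continuous functions is continuous, and because each item of either of two menus $M,M'$ is within $d(M,M')$ of an item of the other. ∎

**Lemma 2.** *The elicitor's selections are Borel transition probabilities, and the payoff rule of a Secret Randomization Protocol is Borel.*

**Proof.** Take a menu with exactly $j$ items, pairwise more than $4\epsilon$ apart. Any menu at distance less than $\epsilon$ from it has an item in each of the $j$ corresponding $\epsilon$-balls. So having at least $j$ items is an open condition, and the set $L_j$ of menus with exactly $j$ items is Borel.

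Within $L_j$, such a nearby menu has exactly one item in each ball, and this item depends continuously on the menu. By separability, countably many such neighborhoods cover $L_j$. Using the first one that contains $M$, we can list the items of $M\in L_j$ as Borel functions $m_1(M),\dots,m_j(M)$.

On report $r$, the elicitor selects $m_i(M)$ with probability proportional to $\mathbf 1\{u(m_i(M),r)=\pi(M,r)\}$, which is Borel by Lemma 1. Integrating $S(x)$ against these $n$ transitions, and then against $\xi$, gives a Borel function of the reports and the outcome. ∎

### A.2 Proof of Theorem 1

Two elementary constructions are used. *Cash $c\in[0,1]$* is the constant security $c$, enclosed in as many singleton menus as the order requires. Its value is $c$ under every belief. Next, if an increasing affine map is applied to every security inside an item, the same map is applied to the item's value, because such maps commute with expectations and maxima.

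#### Part 1: Menu Values Determine Beliefs

**Lemma 3.** *Let $k\ge1$ and $p,q\in\Delta^k$. If $u(m,p)=u(m,q)$ for every $m\in\mathcal M_{k-1}$, then $p=q$.*

**Proof.** For $k=1$, this says that integrals of continuous functions determine a measure. Assume the statement for $k$, and let $P,Q\in\Delta^{k+1}$ give the same value to every member of $\mathcal M_k$.

Take a dense sequence $m_1,m_2,\dots$ in $\mathcal M_{k-1}$, and put $Z_i(y)=u(m_i,y)$ for $y\in\Delta^k$. By Lemma 1 and the induction hypothesis, $Z=(Z_1,Z_2,\dots)$ is a continuous injection of the compact space $\Delta^k$ into $[0,1]^{\mathbb N}$. It is therefore a homeomorphism onto its image, and it suffices to show that $Z$ has the same law under $P$ and $Q$.

Fix $a_1,\dots,a_j\in[0,1]$ and let $G=\max_{i\le j}(Z_i-a_i)$. For $s\in[0,1]$, form the menu $A_s\in\mathcal M_k$ whose items are:

- cash $(1+s)/2$;
- for each $i\le j$, the item $m_i$ with every security $S$ inside it replaced by $(1+S-a_i)/2$.

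The rescaling only serves to keep payoffs in $[0,1]$. We have $\pi(A_s,y)=\frac12+\frac12\max\{s,G(y)\}$. Hence, as $s\downarrow0$,

$$
\frac{2}{s}\big[u(A_s,P)-u(A_0,P)\big]
=\int\frac{\max\{s,G\}-\max\{0,G\}}{s}\,dP
\;\longrightarrow\;P(Z_1\le a_1,\dots,Z_j\le a_j),
$$

because the integrand lies in $[0,1]$, equals $1$ where $G\le0$, and vanishes where $G\ge s$.

The left side is unchanged if $P$ is replaced by $Q$. So $Z$ has the same finite-dimensional distribution functions, and thus the same law, under $P$ and $Q$. ∎

#### Part 2: Strict Incentives

Fix a stage $k$, any past reports, and the current belief $p\in\Delta^k$. Let $M_k$ be the random menu that the elicitor holds.

**Step 1: Truthfulness is optimal.** Once an item $m$ has been selected at stage $k$, every continuation strategy yields at most $u(m,p)$ in expectation, and the truthful one yields exactly $u(m,p)$.

This is immediate for $k=1$. For $k>1$, let $y$ be the next belief and $m'$ the next item selected from $m$. By induction the expert then gets at most $u(m',y)\le\pi(m,y)$, with equality throughout if he is truthful. Integrating against $p$ proves the claim.

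Truthfulness from stage $k$ onward therefore yields $\mathbf E\,\pi(M_k,p)$. Any strategy that currently reports $r$ falls short of this by at least

$$
\mathbf E\big[\pi(M_k,p)-u(M_{k-1},p)\big], \tag{1}
$$

where $M_{k-1}$ is the item selected on report $r$. The expression in brackets is nonnegative. It remains to show that, for $r\ne p$, it is positive with positive probability.

**Step 2: The law of $M_k$ has full support.** Let $V\subseteq\mathcal M_{\ell-1}$ be nonempty and open. The set $\{M\in\mathcal M_\ell:M\subseteq V\}$ contains singletons, and it is open because menus are finite. Any item selected from one of its members lies in $V$. Full support thus passes from $M_\ell$ to $M_{\ell-1}$, whatever is reported. It holds for $M_n$ by assumption.

**Step 3: A lie is costly on an open set.** Let $r\neq p$. The menus in which no item is best for both $p$ and $r$ form the set

$$
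O=\Big\{M\in\mathcal M_k:\ \max_{m\in M}\big[u(m,p)+u(m,r)\big]<\pi(M,p)+\pi(M,r)\Big\}.
$$

By Lemma 1, both sides of the inequality are Lipschitz in $M$, so $O$ is open. By Lemma 3, some item $m$ has $u(m,p)\ne u(m,r)$. The menu consisting of $m$ and a sum of cash strictly between these two values belongs to $O$, so $O$ is nonempty.

By Step 2, $M_k\in O$ with positive probability. On that event the selected item is best for $r$, hence not best for $p$. So (1) is positive. ∎

### A.3 Proof of Theorem 2

We may assume $\varepsilon<1$. At stage $k$, write $h=(r_n,\dots,r_{k+1})$ for the past reports. Let $U_k(h,r;p)$ be the expected payoff under $\Pi$ from reporting $r$ at belief $p$ and being truthful afterward:

$$
U_1(h,r;p)=\int\Pi(h,r,x)\,dp(x),\qquad
U_k(h,r;p)=\int U_{k-1}\big((h,r),y;y\big)\,dp(y).
$$

By induction, each $U_k$ is jointly continuous, since its integrand is uniformly continuous. Strategyproofness gives $U_k(h,r;p)<U_k(h,p;p)$ for $r\ne p$.

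**Step 1: The grid.** Choose $\delta>0$ so that moving each report by less than $\delta$ changes $\Pi$ by less than $\varepsilon/2$. The triples $(h,r,p)$ with $d(r,p)\ge\delta$ form a compact set. Hence there is $\eta>0$ such that, at every stage,

$$
U_k(h,r;p)\ge U_k(h,p;p)-\eta\quad\Longrightarrow\quad d(r,p)<\delta. \tag{2}
$$

Choose finite sets $D_k\subseteq\Delta^k$ so fine that rounding any or all of the reports to their nearest grid points changes $\Pi$ by at most $\eta$. Write $\bar p$ for the rounding of $p$, with ties broken by a fixed order.

**Step 2: The menu.** For lists of grid reports, define

$$
M(r_n,\dots,r_1)=\Pi(r_n,\dots,r_1,\cdot),\qquad M(h)=\{M(h,r):r\in D_k\}.
$$

Let $M^*\in\mathcal M_n$ be the menu attached to the empty list. Let $R_k(h,r;p)$ be the expected payoff under $\Pi$ from reporting $r$ now and the rounded true belief afterward. For $h$ and $r$ on the grid,

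$$
R_k(h,r;p)\le u(M(h,r),p)\le U_k(h,r;p). \tag{3}
$$

For $k=1$ the three terms are equal. For $k>1$, the induction hypothesis and the optimality of truthful reports give

$$
R_{k-1}\big((h,r),\bar y;y\big)\le\pi(M(h,r),y)\le U_{k-1}\big((h,r),y;y\big),
$$

and integrating against $p$ gives (3).

Now suppose the elicitor holds $M(h)$, hears a report $p$, and selects $M(h,r)$. If several grid points label that item, take any one of them as $r$. By (3) and the choice of the grid,

$$
U_k(h,r;p)\ge u(M(h,r),p)\ge u(M(h,\bar p),p)\ge R_k(h,\bar p;p)\ge U_k(h,p;p)-\eta .
$$

By (2), $d(r,p)<\delta$. So, starting from $M^*$, any reports $p_n,\dots,p_1$ lead to a security $\Pi(r_n,\dots,r_1,\cdot)$ with $d(r_k,p_k)<\delta$ for every $k$. This security is uniformly within $\varepsilon/2$ of $\Pi(p_n,\dots,p_1,\cdot)$.

**Step 3: Mixing.** Use $M^*$ with probability $1-\varepsilon/2$, and otherwise draw from a full-support distribution. The mixture has full support, so the protocol is strategyproof by Theorem 1. Since payoffs lie in $[0,1]$, its payoff rule differs from $\Pi$ by at most $(1-\varepsilon/2)\,\varepsilon/2+\varepsilon/2<\varepsilon$. ∎
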